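# Average Association That Does Not Depend on the Sampling Design: Classification and Efficient Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional odds ratio is the same under random, outcome-based and exposure-based sampling. Its usual averages over confounders are not, and can even change sign. We find all continuous averages that keep this invariance and that place the value for a population between the values for its subgroups. Each must weight strata by a product of powers of their cell probabilities, and the result extends to continuous outcomes and exposures. For binary variables the class is infinite dimensional, yet exactly five of its smooth members can be debiased with two nuisance functions in place of the whole conditional table. For any other member, and any two nuisance functions, no estimator removes the first-order effect of first-stage error. Four of the five are standardized odds ratios, which are doubly robust under arbitrary heterogeneity. The fifth appears to be new. It can be estimated efficiently from two classifiers, without a lower bound on the cell probabilities, and one standard error formula serves all three designs.

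## 1. INTRODUCTION

The odds ratio can be computed from a cohort, a case-control sample or a sample stratified on exposure, and the answer is the same (Cornfield, 1951). For a single $2\times2$ table, this property characterizes it (Edwards, 1963). The property survives covariate adjustment when a logistic model is correct (Prentice and Pyke, 1979).

Let $Y$ be a binary outcome, $T$ a binary exposure and $X$ a vector of confounders. Write
$$p_{yt}(x)=\mathbb P(Y=y,T=t\mid X=x),\qquad \mathrm{OR}=\frac{p_{11}p_{00}}{p_{10}p_{01}}.$$
Jun and Lee (2023) dispense with the logistic model. They summarize a heterogeneous odds ratio by the average adjusted association (AAA) $\theta_0=\mathbb E\{\log \mathrm{OR}(X)\}$, which they estimate by double/debiased machine learning (DML).

Two difficulties remain. First, averaging destroys the invariance, because the design changes the distribution of $X$. Jun and Lee accordingly use a different target for each design. In the example of Section 6, the AAA, the log Mantel–Haenszel ratio and the logistic regression coefficient all change sign between a population and a case-control sample drawn from it. Second, the influence function of $\theta_0$ involves three nuisance functions, which together determine the whole conditional table. The function $\mathrm{OR}(\cdot)$ must therefore be learned accurately before it can be summarized.

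In this paper we determine which averages keep the invariance, and which of them can be debiased without learning the whole table. Theorem 2.1 answers the first question, and extends Edwards's characterization to heterogeneous populations. Theorems 3.2 and 3.3 show that the answer to the second is a list of five:
$$
\begin{aligned}
\theta_{11}&=\log\frac{\mathbb E\,p_{11}}{\mathbb E(p_{10}p_{01}/p_{00})}, &\qquad
\theta_{00}&=\log\frac{\mathbb E\,p_{00}}{\mathbb E(p_{10}p_{01}/p_{11})},\\
\theta_{10}&=\log\frac{\mathbb E(p_{11}p_{00}/p_{01})}{\mathbb E\,p_{10}}, &
\theta_{01}&=\log\frac{\mathbb E(p_{11}p_{00}/p_{10})}{\mathbb E\,p_{01}},
\end{aligned}\tag{1}
$$
and
$$
\theta_*=2\log\frac AB,\qquad A=\mathbb E\sqrt{p_{11}p_{00}},\quad B=\mathbb E\sqrt{p_{10}p_{01}}. \tag{2}
$$
Among the five, only $\theta_*$ needs no reference cell, and only $\theta_*$ has a finite efficiency bound whenever the cell probabilities are positive. Its efficient estimator is the crude log odds ratio of a weighted $2\times2$ table (Theorem 4.1).

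**Related Literature.** Coston and Kennedy (2022) study $\exp(\theta_0)$ under outcome-based sampling, where it is only partially identified. Jun and Lee (2020) average over cases or over controls, which removes dependence on one kind of selection. Vansteelandt and Dukes (2022) define a model-free logistic coefficient, whose weights depend on the design. Scott and Wild (1986) discuss the design dependence of misspecified logistic regression. Jin and Syrgkanis (2025) show that, with black-box first stages, the error in estimating $\theta_0$ must contain the squared error of the outcome regression. The doubly robust methods of Chen (2007), Tchetgen Tchetgen et al. (2010) and Tan (2019) use two nuisance functions, but assume a parametric odds ratio.

The ratios $\theta_{11}$ and $\theta_{10}$ are those of Miettinen (1972), and the other two in (1) are relabelings of them. We have not found (2), or either classification, in earlier work.

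We borrow several tools. Lemma A.1 is a version of the betweenness representation of Dekel (1986) and Chew (1989). The passage from invariance to power weights has a precedent in the theory of homogeneous means (Aczél and Daróczy, 1963). Our lower bound uses the random-function argument of Robins and Ritov (1997), in the framework of Balakrishnan et al. (2023). The links between exponential loss, half log odds and Hellinger affinity are in Friedman et al. (2000) and Nguyen et al. (2009).

## 2. DESIGN-INVARIANT AVERAGE ASSOCIATION

For the first theorem, $(Y,T)$ may take values in any compact metric space $\mathcal W$ with a finite reference measure $\mu$ of full support. A *table* is a strictly positive continuous probability density on $\mathcal W$. The set $\mathcal S$ of tables carries the uniform distance between log densities.

A *population* is the law $\pi$ of the random table $p(X)$, the conditional density of $(Y,T)$ given $X$. We take $\pi$ to have compact support. For binary variables this says that $p_{yt}(X)\ge\epsilon$ for some $\epsilon>0$, which is the overlap assumption of Jun and Lee (2023). A *summary* is a nonconstant real function $\Theta$ of $\pi$. In particular, a summary does not depend on how $X$ is coded.

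**Assumption 1 (Continuity).** For each compact subset of $\mathcal S$, $\Theta$ is weakly continuous on the populations supported in that subset.

**Assumption 2 (Subgroup Consistency).** If $\Theta(\pi)\le\Theta(\pi')$ and $0<\lambda<1$, then
$$\Theta(\pi)\le\Theta\{\lambda\pi+(1-\lambda)\pi'\}\le\Theta(\pi').$$
Both inequalities are strict if $\Theta(\pi)<\Theta(\pi')$.

Assumption 2 implies, for example, that an adjusted association that is positive among men and among women is positive overall. This does not conflict with noncollapsibility, because sex stays in the adjustment set. The AAA and the Mantel–Haenszel ratio satisfy both assumptions.

Let $\mathcal L$ be a linear space of continuous functions on $\mathcal W$ that contains the constants. *Selection by* $u\in\mathcal L$ samples units with probability proportional to $e^{u(Y,T)}$. It replaces a table $p$ by $e^up/\int e^up\,d\mu$, and multiplies the mass of its stratum by $\int e^up\,d\mu$. We call $\Theta$ *invariant* if no such selection changes its value.

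**Theorem 2.1.** *Suppose that Assumptions 1 and 2 hold. Then $\Theta$ is invariant if and only if there exist*

- *a finite signed measure $\rho$ on $\mathcal W$ of total mass one, and*
- *for each $\theta$ interior to the range of $\Theta$, a continuous function $H_\theta$ on $\mathcal S$ that is unchanged by selection,*

*such that, for all populations,*
$$
\operatorname{sign}\{\Theta(\pi)-\theta\}=\operatorname{sign}\int W(p)H_\theta(p)\,\pi(dp),\qquad W(p)=\exp\int\log p\;d\rho. \tag{3}
$$

The theorem does not assume that $\Theta$ is an expectation or that it solves a moment equation. The moment equation and the geometric weight $W$ are both conclusions, as is the fact that $\rho$ does not depend on $\theta$.

From now on, $\mathcal L$ consists of the functions $u_1(y)+u_2(t)$, so that invariance means invariance under both outcome-based and exposure-based sampling. Jun and Lee (2023) leave continuous outcomes and exposures for future work. For these, $\mathbb E(W\log\mathrm{OR})/\mathbb EW$ is an invariant counterpart of the AAA, where the odds ratio compares any two fixed outcome levels and any two fixed exposure levels. Theorem 2.1 describes all the alternatives.

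The rest of the paper concerns binary $Y$ and $T$. Index the cells by $j=(y,t)$, and put
$$\sigma_j=(-1)^{y+t},\qquad \vartheta(p)=\sum_j\sigma_j\log p_j=\log \mathrm{OR}.$$
An *invariant average* is an invariant summary that satisfies Assumptions 1 and 2 and equals $\vartheta(p)$ when the population consists of the single table $p$.

Two tables are related by selection exactly when their odds ratios agree. By Theorem 2.1, an invariant average is therefore the unique root $\theta$ of
$$
\mathbb E\,\phi_\theta\{p(X)\}=0,\qquad \phi_\theta(p)=\Bigl(\prod_jp_j^{\rho_j}\Bigr)H\{\vartheta(p),\theta\}, \tag{4}
$$
where $\sum_j\rho_j=1$ and $H(\vartheta,\theta)$ has the sign of $\vartheta-\theta$. Conversely, (4) defines an invariant average whenever $H$ is continuous, strictly decreasing in $\theta$, and zero on the diagonal.

A multiple of $\sigma$ can be moved from $\rho$ into $H$. The *exponents* $r=\rho_{11}+\rho_{10}$ and $s=\rho_{11}+\rho_{01}$ are nevertheless determined by $\Theta$, by Lemma A.1(ii). They equal $(y,t)$ for $\theta_{yt}$ and $(1/2,1/2)$ for $\theta_*$.

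## 3. EFFICIENT INFLUENCE FUNCTION

To discuss influence functions, we impose the usual regularity on (4). Expectations now refer to the law of a sampled unit.

**Assumption 3 (Smoothness).** The function $H$ can be chosen twice continuously differentiable, with $\Gamma:=-\mathbb E\,\partial_\theta\phi_\theta\{p(X)\}\ne0$ at $\theta=\Theta(\pi)$ for every population.

All five averages in (1) and (2) satisfy this assumption.

**Theorem 3.1.** *Let $\Theta$ be an invariant average satisfying Assumption 3.*

*(a) Its efficient influence function is*
$$F(Y,T,X)=\frac1\Gamma\,\frac{\partial\phi_\theta}{\partial p_{YT}}\{p(X)\},\qquad\theta=\Theta(\pi).$$

*(b) We have $\mathbb E(F\mid Y)=\mathbb E(F\mid T)=0$. The efficiency bound $V=\mathbb EF^2$ is therefore unchanged if the numbers of cases and controls, or of exposed and unexposed units, are fixed by design.*

*(c) Unless $r=s=1/2$, the bound $V$ can be made arbitrarily large by adding, to any population, one stratum of arbitrarily small mass.*

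Part (b) is a model-free form of the Prentice–Pyke theorem. Neither the target nor its variance formula depends on which margin was sampled.

In general, $F$ depends on all three free coordinates of $p(X)$. We say that $\Theta$ *needs only two nuisance functions* if there is a continuous map $\eta:\mathcal S\to\mathbb R^2$ such that, in every population, $F$ depends on $X$ only through $\eta\{p(X)\}$. Any two continuous functions of the conditional table are allowed.

**Theorem 3.2.** *An invariant average satisfying Assumption 3 needs only two nuisance functions if and only if it is one of $\theta_{11},\theta_{00},\theta_{10},\theta_{01},\theta_*$.*

Let $1_{yt}$ indicate that $(Y,T)=(y,t)$. For $\theta_{11}$, the nuisance functions are the prospective and retrospective baseline odds $a=p_{10}/p_{00}$ and $b=p_{01}/p_{00}$, and
$$
F_{11}=\frac{1_{11}}{\mathbb E\,p_{11}}-\frac{1_{10}\,b+1_{01}\,a-1_{00}\,ab}{\mathbb E(p_{00}ab)}. \tag{5}
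$$
The other members of (1) follow by relabeling.

For $\theta_*$, the nuisance functions are
$$f=\tfrac12\log(p_{11}/p_{00}),\qquad g=\tfrac12\log(p_{10}/p_{01}).$$
Let $w=e^{-(2Y-1)f(X)}$ if $Y=T$, and $w=e^{-(2Y-1)g(X)}$ otherwise. Then
$$
F_*=\frac{w\,1\{Y=T\}}A-\frac{w\,1\{Y\ne T\}}B,\qquad V_*=\frac{\mathbb P(Y=T)}{A^2}+\frac{\mathbb P(Y\ne T)}{B^2}. \tag{6}
$$
In all five cases, the nuisance functions are variation independent of $\mathrm{OR}(\cdot)$. Restricting them leaves the heterogeneity of the association completely free.

The next result shows that the list cannot be lengthened by using estimators that are not based on influence functions. Let $X$ be uniform on $[0,1]$, and let $e:[0,1]\to\mathbb R^2$ be a given first-stage fit. Let $\mathcal P(e,\delta,\epsilon)$ be the set of laws such that $\min_jp_j(x)\ge\epsilon$ and $\|\eta\{p(x)\}-e(x)\|\le\delta$ for all $x$. Define
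$$R_n(\delta,\epsilon)=\sup_e\;\inf_{\hat\theta}\;\sup_{\mathcal P(e,\delta,\epsilon)}\mathbb E|\hat\theta-\Theta|.$$
Here $e$ ranges over fits with a nonempty model, and $\hat\theta$ ranges over all estimators based on $e$ and $n$ independent observations.

**Theorem 3.3.** *Let $\Theta$ be an invariant average satisfying Assumption 3.*

*(a) If $\Theta$ is one of the five and $\eta$ is its pair of nuisance functions, then $R_n(\delta,\epsilon)\le C_\epsilon(n^{-1/2}+\delta^2)$.*

*(b) Otherwise, for every locally Lipschitz $\eta:\mathcal S\to\mathbb R^2$, there are $\epsilon,c,\delta_0>0$ such that $R_n(\delta,\epsilon)\ge c\delta$ for all $n$ and all $\delta\le\delta_0$.*

Thus two black-box fits of accuracy $n^{-1/4}$ suffice for root-$n$ estimation of the five. For every other smooth invariant average, two such fits would have to converge at the parametric rate.

## 4. DML ESTIMATORS

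We use cross-fitting, as in Chernozhukov et al. (2018), with a fixed number $K\ge2$ of equally sized folds. Formula (2) defines $\theta_*$ whenever the cell probabilities are positive, even if they are not bounded away from zero. It remains invariant, because selection multiplies $A$ and $B$ by the same factor.

### 4.1. Computational Algorithms

The function $2f$ is the log odds of $Y$ among units with $Y=T$, and $2g$ is the log odds of $Y$ among the other units. Each can be fitted by any probabilistic classifier.

> **Algorithm 1: DML estimator of $\theta_*$**
>
> 1. For each fold, fit $\hat f$ and $\hat g$ on the remaining folds.
> 2. Give unit $i$ in that fold the weight $\hat w_i=e^{-(2Y_i-1)\hat f(X_i)}$ if $Y_i=T_i$, and $\hat w_i=e^{-(2Y_i-1)\hat g(X_i)}$ otherwise.
> 3. Let $M_j$ and $S_j$ be the sums of $\hat w_i$ and of $\hat w_i^2$ over all units in cell $j$.
> 4. Report
> $$\hat\theta_*=\log\frac{M_{11}M_{00}}{M_{10}M_{01}},\qquad \widehat{\mathrm{se}}^{\,2}=\sum_j\frac{S_j}{M_j^2}.$$

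With constant weights, these are the crude log odds ratio and the variance formula of Woolf (1955). For $\theta_{11}$, we cross-fit $\hat a$ and $\hat b$ and use
$$\hat\theta_{11}=\log\frac{\sum_i1_{11,i}}{\sum_i\{1_{10,i}\,\hat b(X_i)+1_{01,i}\,\hat a(X_i)-1_{00,i}\,\hat a(X_i)\hat b(X_i)\}}.$$

### 4.2. Asymptotic Distributions

Let $Q=Q_n$ be the law of a sampled unit. It may change with $n$, as may the dimension of $X$. All nuisance functions and expectations below refer to $Q$.

**Assumption 4 (Sampling).** The law $Q$ arises from the population by a possibly unknown selection in $\mathcal L$. One of the following holds.

- The observations are independent draws from $Q$.
- Each fold contains fixed numbers of units with $Y=1$ and $Y=0$, in the proportions given by $Q$, drawn independently from the corresponding conditional laws.
- The preceding statement holds with $T$ in place of $Y$.

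The pair $(f,g)$ minimizes the exponential loss $\mathbb E\hat w$. Holding the fits fixed, their excess risk is
$$
\mathcal E=2\,\mathbb E\bigl[\sqrt{p_{11}p_{00}}\,\{\cosh(\hat f-f)-1\}\bigr]+2\,\mathbb E\bigl[\sqrt{p_{10}p_{01}}\,\{\cosh(\hat g-g)-1\}\bigr]. \tag{7}
$$

**Theorem 4.1.** *Suppose that Assumption 4 holds and that*

*(i) $A$ and $B$ are bounded away from zero;*

*(ii) $e^{|f(X)|}+e^{|g(X)|}=o_p(\sqrt n)$ for a single draw of $X$ from $Q$;*

*(iii) $\mathcal E=o_p(n^{-1/2})$ for each fold.*

*Then $\hat\theta_*-\theta_*=n^{-1}\sum_iF_*(Y_i,T_i,X_i)+o_p(n^{-1/2})$, so $\hat\theta_*$ is efficient. Moreover, $n\,\widehat{\mathrm{se}}^{\,2}/V_*\to_p1$ and*
$$(\hat\theta_*-\theta_*)/\widehat{\mathrm{se}}\to_d N(0,1).$$

Conditions (i) and (ii) hold automatically for a fixed law with positive cell probabilities. The only requirement is then (iii), and the fitted weights need no trimming. When the fitting errors are bounded, (iii) follows from $L_2$ rates of $o_p(n^{-1/4})$ for $\hat f$ and $\hat g$. Poor overlap can still make (iii) harder to achieve.

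**Theorem 4.2.** *Suppose that Assumption 4 holds, that the cell probabilities under $Q$ are uniformly bounded away from zero, and that $\hat a$ and $\hat b$ are uniformly bounded. Let $\delta_a$ and $\delta_b$ be their largest $L_2(Q)$ errors over the folds.*

*If either error is $o_p(1)$, then $\hat\theta_{11}$ is consistent. If both are $o_p(1)$ and $\delta_a\delta_b=o_p(n^{-1/2})$, then $\hat\theta_{11}$ is asymptotically normal and efficient, with influence function (5).*

## 5. FURTHER DISCUSSIONS

### 5.1. Unrestricted Heterogeneity and Double Robustness

Theorem 5.1 of Jun and Lee (2023) gives a doubly robust moment function that requires the true function $\log\mathrm{OR}(\cdot)$. Replace that function by the constant $\theta_{11}$, and multiply the moment function by $(1+a)(1+b)$. The result is proportional to (5). With this weight, their moment function is doubly robust for an invariant average, and the odds ratio function is never estimated. The same product form of the bias arises in capture-recapture estimation (Das et al., 2024).

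For comparison, suppose that we know that
$$\mathbb P(Y=1\mid X)=\mathbb P(T=1\mid X)=1/2. \tag{8}$$
Then $f=g=0$, and $\theta_*$ is estimable at rate $n^{-1/2}$. The AAA equals $2\,\mathbb E\operatorname{logit}\mathbb P(Y=T\mid X)$, which is not determined by the mean table. The construction in the proof of Theorem 3.3 then shows that, for continuous $X$, it has no uniformly consistent estimator.

### 5.2. Interpretation and Unmeasured Confounding

The quantity $\tanh(\theta_*/4)$ is a weighted mean of Yule's (1912) coefficient $(\sqrt{\mathrm{OR}}-1)/(\sqrt{\mathrm{OR}}+1)$. The weights are $\sqrt{p_{11}p_{00}}+\sqrt{p_{10}p_{01}}$. There is also a characterization of $\theta_*$ that involves neither estimation nor smoothness.

**Theorem 5.1.** *The parameter $\theta_*$ is the only invariant average that is unchanged by recoding $(Y,T)$ as $(1-Y,1-T)$ and that equals the crude log odds ratio whenever (8) holds.*

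Now add an unmeasured confounder $U$ to $X$. By Jensen's inequality, this multiplies $A$ and $B$ by factors $\kappa_A,\kappa_B\in(0,1]$. These are the factors by which $U$ lowers the best attainable exponential loss in the two classification problems. The fully adjusted parameter is exactly
$$\theta_*+2\log(\kappa_A/\kappa_B).$$
Hence $Y$ and $T$ can be independent given $(X,U)$ only if $\kappa_A\le e^{-\theta_*/2}$. To explain away $e^{\theta_*}=2$, for example, $U$ must reduce the loss in separating exposed cases from unexposed controls by at least 29%. This requires no rare-disease assumption, and both factors are themselves invariant to the design.

### 5.3. Subpopulations and Matched Designs

Suppose that invariance is required only under outcome-based sampling. The weight in Theorem 2.1 can then be taken to be $\mathbb P(Y=1\mid X)^r\,\mathbb P(Y=0\mid X)^{1-r}$. The averages over cases and over controls in Jun and Lee (2020, 2023) have $r=1$ and $r=0$.

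Matching is different, because it selects controls at a rate that depends on $X$. This multiplies a stratum's contribution to (4) by that rate raised to the power $1-r$. Taking two strata whose contributions cancel shows that an invariant average survives matching if and only if $r=1$. Thus $\theta_{11}$ and $\theta_{10}$ survive it, while $\theta_*$ does not. No invariant average survives covariate-dependent selection of both cases and controls, since that would require both $r=1$ and $r=0$.

## 6. A NUMERICAL EXAMPLE

Consider a population with two strata. Their counts in cells $(11,10,01,00)$ are $(150,10,300,100)$ and $(10,30,800,800)$, so their odds ratios are $5$ and $1/3$. Keeping every case and one tenth of the controls gives a balanced case-control sample with the same two odds ratios.

| Summary | Population | Case-control sample |
|---|---:|---:|
| AAA, $\theta_0$ | $-0.41$ | $0.26$ |
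| Log Mantel–Haenszel ratio | $0.46$ | $-0.16$ |
| $\theta_*$ | $0.02$ | $0.02$ |

The exposure coefficient in a logistic regression with stratum intercepts has the sign of the second row, because its profile score at zero is the Mantel–Haenszel numerator minus the denominator. The four ratios in (1) are the same in both columns. They range from $\theta_{00}=-0.99$ to $\theta_{11}=0.98$, so their dependence on the reference cell can be substantial.

## 7. CONCLUSIONS

An average of conditional odds ratios can keep the invariance of the odds ratio, but subgroup consistency then forces geometric weights. Among the smooth averages of this kind, exactly five can be debiased with two nuisance functions. Four are doubly robust, and the fifth needs neither a reference cell nor uniform overlap.

Two matters are not settled here. We have not developed estimation for continuous outcomes or exposures. Theorem 3.2 also concerns nuisance functions of the conditional table alone, and does not cover ones whose definition involves the unknown value of the target.

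## APPENDIX A. PROOFS OF THEOREMS

Extend $\Theta$ to the cone of nonzero, finite, compactly supported measures on $\mathcal S$ by normalizing them. For a positive continuous function $q$ on $\mathcal W$, let $|q|=\int q\,d\mu$, and let $[q]$ be the measure with mass $|q|$ at the table $q/|q|$. Extend $\phi_\theta$ by $\phi_\theta(q)=|q|\,\phi_\theta(q/|q|)$, which agrees with (4). Selection by $u$ is the linear map $\pi\mapsto\pi^u=\int[e^up]\,\pi(dp)$. We write $z^+$ and $z^-$ for the positive and negative parts of a number $z$.

**Lemma A.1.** *(i) Under Assumptions 1 and 2, for each $\theta$ interior to the range of $\Theta$, there is a continuous $\phi_\theta$ such that $\Theta(\pi)-\theta$ and $\int\phi_\theta\,d\pi$ have the same sign for all $\pi$.*

*(ii) Suppose that two additive, positively homogeneous functionals on a convex cone have the same sign everywhere and take both signs. Then one is a positive multiple of the other.*

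*Proof.* (i) Let $C_+$, $C_0$ and $C_-$ be the sets on which $\Theta-\theta$ is positive, zero and negative. By Assumption 2 they are convex cones, and $C_0+C_\pm\subset C_\pm$. Choose $\pi_\pm\in C_\pm$. By the intermediate value theorem, we may scale them so that $\pi_++\pi_-\in C_0$.

For the same reason, every $\pi$ admits $\alpha,\beta\ge0$ with
$$\pi+\alpha\pi_-+\beta\pi_+\in C_0.$$
We can take $\alpha>0=\beta$ on $C_+$, $\alpha=0<\beta$ on $C_-$, and $\alpha=\beta=0$ on $C_0$. Put $L(\pi)=\alpha-\beta$.

To see that $L$ is well defined, take two admissible pairs. Adding a multiple of $\pi_++\pi_-$ to one of them makes their values of $\beta$ equal without changing $\alpha-\beta$. If their values of $\alpha$ then differed, an element of $C_0$ would lie in $C_0+C_-\subset C_-$, which is impossible.

Since $C_0$ is a convex cone, $L$ is additive and positively homogeneous. It has the sign of $\Theta-\theta$, and $L(\pi_\pm)=\pm1$. For real $z$, it follows that $L(\pi)-z$ has the sign of $\Theta(\pi+z^+\pi_-+z^-\pi_+)-\theta$. By Assumption 1, $L$ is therefore weakly continuous on the populations supported in any compact set.

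Hence $\phi_\theta(p)=L([p])$ is continuous. The identity $L(\pi)=\int\phi_\theta\,d\pi$ holds for finitely supported $\pi$ by additivity, and for all $\pi$ by weak approximation.

(ii) Call the functionals $L$ and $L'$, and choose $\pi_\pm$ with $L(\pi_\pm)=\pm1$. Then $L$ vanishes at $\pi_++\pi_-$ and at $\pi+L(\pi)^+\pi_-+L(\pi)^-\pi_+$. So does $L'$, which gives $L'(\pi)=L'(\pi_+)L(\pi)$. ∎

**Proof of Theorem 2.1:** Suppose that $\Theta$ is invariant. The functionals $\int\phi_\theta\,d\pi^u$ and $\int\phi_\theta\,d\pi$ then have the same sign. By Lemma A.1(ii), there is $\chi_\theta(u)>0$ such that
$$\phi_\theta(e^up)=\chi_\theta(u)\,\phi_\theta(p)\quad\text{for all }p. \tag{A.1}$$
Evaluating this at a table with $\phi_\theta(p)\ne0$ shows that $\log\chi_\theta$ is continuous and additive. It is therefore a bounded linear functional on $\mathcal L$. By homogeneity, $\log\chi_\theta(c)=c$ for constants $c$.

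We next show that $\chi_\theta$ does not depend on $\theta$. Let $\theta<\theta'$ be interior to the range. Since $\phi_\theta$ and $\phi_{\theta'}$ take both signs, there are tables $p$ and $q$ with $\Theta([p])>\theta'$ and $\Theta([q])<\theta$. Both functions are positive at $p$ and negative at $q$.

Suppose that $\chi_\theta(u)\ne\chi_{\theta'}(u)$ for some $u$. After subtracting a constant from $u$, and changing its sign if necessary, we have $\chi_{\theta'}(u)=1$ and $\chi_\theta(u)<1$. Choose $M$ with $M\phi_{\theta'}(p)+\phi_{\theta'}(q)>0$, and let $\pi=M[e^{ku}p]+[q]$. Then $\Theta(\pi)>\theta'$ for every $k$. For large $k$, however,
$$\int\phi_\theta\,d\pi=M\chi_\theta(u)^k\phi_\theta(p)+\phi_\theta(q)<0,$$
so $\Theta(\pi)<\theta$. This is a contradiction.

By the Hahn–Banach and Riesz theorems, the common functional is $\log\chi(u)=\int u\,d\rho$ for a finite signed measure $\rho$ of mass one. The corresponding $W$ also satisfies (A.1). Thus $H_\theta=\phi_\theta/W$ is continuous and unchanged by selection, which gives (3).

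Conversely, under (3), selection multiplies the integral by a positive number. So $\Theta(\pi^u)-\theta$ and $\Theta(\pi)-\theta$ have the same sign at every interior $\theta$. The range of $\Theta$ is an interval by Assumption 1, and hence $\Theta(\pi^u)=\Theta(\pi)$. ∎

For the next proofs, let primes denote derivatives in $\vartheta$, and put $\partial_j=\partial/\partial p_j$. From (4),
$$p_j\,\partial_j\phi_\theta=Wh_j,\qquad h_j=\rho_jH+\sigma_jH'. \tag{A.2}$$
Differentiating $H(\theta,\theta)=0$, and applying Assumption 3 to a single table, gives
$$H'(\theta,\theta)=-\partial_\theta H(\vartheta,\theta)\big|_{\vartheta=\theta}\ne0. \tag{A.3}$$

**Proof of Theorem 3.1:** (a) Multiply the law of $(Y,T,X)$ by $1+\tau\zeta$, where $\zeta$ is bounded with mean zero. By homogeneity, (4) becomes
$$\mathbb E\,\phi_\theta\bigl(\{p_j(X)(1+\tau\zeta(j,X))\}_j\bigr)=0.$$
The implicit function theorem gives $d\Theta/d\tau=\mathbb E(F\zeta)$ at $\tau=0$. These scores are dense in the mean-zero square-integrable functions, and $\mathbb EF=0$ by the calculation in (b). Hence $F$ is the efficient influence function.

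(b) For $u\in\mathcal L$, differentiate $\phi_\theta(e^{\tau u}p)=e^{\tau\rho\cdot u}\phi_\theta(p)$ at $\tau=0$. This gives
$$\sum_ju_jp_j\partial_j\phi_\theta=(\rho\cdot u)\phi_\theta.$$
Taking expectations yields $\mathbb E\{u(Y,T)F\}=0$, so $\mathbb E(F\mid Y)=\mathbb E(F\mid T)=0$. When a margin is fixed, the tangent space consists of the functions with conditional mean zero given that variable. It contains $F$, so the bound is unchanged.

(c) Let $\theta=\Theta(\pi)$, and add mass $m$ at a table $p$ with $\vartheta(p)=\theta$. This does not change $\Theta$. Put $\Sigma=\sum_j1/p_j$. By (A.2) and (A.3), the new bound is
$$(1+m)\,\frac{\Gamma^2V+m\,H'(\theta,\theta)^2\,W^2\Sigma}{\{\Gamma+m\,H'(\theta,\theta)\,W\}^2}.$$

Take $p_{yt}\propto e^{\alpha y+\beta t+\theta yt}$. Up to factors bounded above and below uniformly in $\alpha$ and $\beta$, the quantity $W^2\Sigma$ equals
$$e^{2r\alpha+2s\beta}\,\frac{(1+e^{-\alpha})(1+e^{-\beta})}{(1+e^\alpha)(1+e^\beta)}=e^{(2r-1)\alpha+(2s-1)\beta}.$$
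Unless $r=s=1/2$, there is a sequence of such tables with $W^2\Sigma\to\infty$. This sequence leaves every compact set, so $\Sigma\to\infty$, and hence $W^2\Sigma/\max(1,W)\to\infty$.

Set $m=\{W^2\Sigma\max(1,W)\}^{-1/2}$. Then $m\to0$, $mW\to0$ and $mW^2\Sigma\to\infty$, so the bound diverges. ∎

**Lemma A.2.** *Let $\Theta$ be an invariant average satisfying Assumption 3. Suppose that a continuous $\eta:\mathcal S\to\mathbb R^2$ satisfies*
$$\eta(p)=\eta(\tilde p)\quad\Longrightarrow\quad\nabla\phi_\theta(p)=\nabla\phi_\theta(\tilde p)\ \text{ for all }\theta. \tag{A.4}$$
*Then $\Theta$ is one of the five averages in (1) and (2).*

*Proof.* Let $\mathcal V=\{v\in\mathbb R^4:\rho\cdot v=0\}$, a space of dimension three. For $v\in\mathcal V$, (A.2) shows that the derivative of $\partial_j\phi_\theta(pe^{\tau v})$ at $\tau=0$ is
$$\frac W{p_j}\{(\sigma\cdot v)h_j'-v_jh_j\}. \tag{A.5}$$
Call $v$ *null for* $(p,\theta)$ if (A.5) vanishes for every $j$.

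*Step 1: on the diagonal there is at most one null direction.* Suppose that $\theta=\vartheta(p)$. Then $H=0$, $h_j=\sigma_jH'\ne0$ and $h_j'=\rho_jH'+\sigma_jH''$. A null vector therefore satisfies
$$v_j=(\sigma\cdot v)(\sigma_j\rho_j+H''/H').$$
Since $\rho\cdot v=0$, it must be a multiple of the vector $v^*$ given by
$$v_j^*=\sigma_j\rho_j-\kappa,\qquad\kappa=\sum_j\sigma_j\rho_j^2.$$
This vector does not depend on $p$. It satisfies $\rho\cdot v^*=0$ and $\sigma\cdot v^*=1$.

*Step 2: $v^*$ is null everywhere.* Fix any $p$ and $\theta$, and let $\bar\theta=\vartheta(p)$. Consider the continuously differentiable map
$$v\mapsto\bigl(\nabla\phi_{\bar\theta}(pe^v),\ \nabla\phi_\theta(pe^v)\bigr),\qquad v\in\mathcal V.$$
If its derivative at zero were injective, the map would be injective near zero. The gradients are homogeneous of degree zero, so (A.4) would then make $v\mapsto\eta(pe^v/|pe^v|)$ injective near zero. By invariance of domain, no continuous map from an open subset of $\mathbb R^3$ to $\mathbb R^2$ is injective.

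Some nonzero vector is therefore null for both $(p,\bar\theta)$ and $(p,\theta)$. By Step 1, it is a multiple of $v^*$.

*Step 3: $v^*$ takes exactly two values.* By Step 2 and (A.5), $h_j'=v_j^*h_j$ at every $(\vartheta,\theta)$. Hence
$$h_j(\vartheta,\theta)=\sigma_jH'(\theta,\theta)\,e^{v_j^*(\vartheta-\theta)}. \tag{A.6}$$
For fixed $\theta$, these four nonzero functions lie in the span of $H$ and $H'$. Distinct exponentials are linearly independent, so the $v_j^*$ take at most two values. They are not all equal, because $\sigma\cdot v^*=1$.

Call the two values $v_+>v_-$. Let $J=\{j:v_j^*=v_+\}$ and $m=\sum_{j\in J}\sigma_j$. Then $m(v_+-v_-)=1$, so $m>0$.

*Step 4: identification of the average.* Since $H=\sum_jh_j$, (A.6) gives
$$H=mH'(\theta,\theta)\{e^{v_+(\vartheta-\theta)}-e^{v_-(\vartheta-\theta)}\}.$$
Also $\rho_j=\sigma_j(v_j^*+\kappa)$, so $0=\rho\cdot v^*=m(v_+^2-v_-^2)+\kappa$. Thus $\kappa=-(v_++v_-)$, and
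$$We^{v_+\vartheta}=\prod_{j\in J}p_j^{\sigma_j/m}=:N_J,\qquad We^{v_-\vartheta}=\prod_{j\notin J}p_j^{-\sigma_j/m}=:D_J.$$
It follows that $\phi_\theta$ is proportional to $N_J-e^{\theta/m}D_J$, and therefore
$$\Theta=m\log(\mathbb EN_J/\mathbb ED_J).$$

Exactly five sets $J$ have $m>0$. They are $\{11\}$, $\{00\}$, the complement of $\{10\}$, the complement of $\{01\}$, and $\{11,00\}$. In that order, they give $\theta_{11}$, $\theta_{00}$, $\theta_{10}$, $\theta_{01}$ and $\theta_*$. ∎

**Proof of Theorem 3.2:** Theorem 3.1(a) gives (5) and (6), which prove sufficiency.

For necessity, fix tables $p,\tilde p$ and a value $\theta$. The homogeneous function $\phi_\theta$ takes every real value, so some positive vector $q$ satisfies
$$\phi_\theta(p)+\phi_\theta(\tilde p)+\phi_\theta(q)=0. \tag{A.7}$$
The population $[p]+[\tilde p]+[q]$ has $\Theta=\theta$. If $\eta(p)=\eta(\tilde p)$, its influence function agrees on the first two strata. This is (A.4), and Lemma A.2 applies. ∎

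**Proof of Theorem 3.3:** (a) Project $e$ onto a compact rectangle that contains $\eta(p)$ for all tables with $\min_jp_j\ge\epsilon$. This does not increase its error.

For $\theta_*$, estimate $2A$ and $2B$ by the sample means of $\hat w1\{Y=T\}$ and $\hat w1\{Y\ne T\}$. By (7), their biases are $O(\delta^2)$. For $\theta_{11}$, use the two sample means in $\hat\theta_{11}$. The numerator is unbiased. The denominator has bias $O(\delta^2)$, because
$$\mathbb E(1_{10}\hat b+1_{01}\hat a-1_{00}\hat a\hat b\mid X)=p_{00}ab-p_{00}(\hat a-a)(\hat b-b). \tag{A.8}$$
All summands are bounded, and all the means being estimated are at least $\epsilon^2$. Truncating the estimates below at $\epsilon^2$ and taking logarithms gives the bound. The other three cases follow by relabeling.

(b) By Lemma A.2, there are $\theta$, $p$ and $\tilde p$ with $\eta(p)=\eta(\tilde p)$ and
$$d:=\nabla\phi_\theta(p)-\nabla\phi_\theta(\tilde p)\ne0.$$
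Choose $q$ as in (A.7). For small $\tau$, let
$$\pi_\tau=[p+\tau d]+[\tilde p-\tau d]+[q].$$
The derivative of $\int\phi_\theta\,d\pi_\tau$ at zero is $\|d\|^2$. By Assumption 3 and the implicit function theorem, $|\Theta(\pi_\tau)-\Theta(\pi_0)|\ge c_1\tau$ for some $c_1>0$ and all small $\tau>0$.

Split $[0,1]$ into two intervals with lengths in the ratio $2:|q|$. On the second, use the table $q/|q|$ and set $e=\eta(q/|q|)$. On the first, set $e=\eta(p)$ and cut the interval into $N$ equal pieces. Independently on each piece, use the normalization of $p+\tau d$ with probability $|p+\tau d|/2$, and the normalization of $\tilde p-\tau d$ otherwise.

Since $\eta$ is locally Lipschitz, there are $\epsilon,c_2>0$ such that, for small $\delta$, every resulting law belongs to $\mathcal P(e,\delta,\epsilon)$ when $\tau\in\{0,c_2\delta\}$. These two values of $\tau$ define two priors on that model.

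Under both priors, the mean table on each piece is $(p+\tilde p)/2$. On the event that no two observations share a piece, the marginal laws of the data therefore coincide. Their total variation distance is at most $n^2/N$. As $N\to\infty$, the realized value of $\Theta$ converges in mean to $\Theta(\pi_\tau)$, by the law of large numbers and Assumption 1.

For any estimator, the triangle inequality now shows that the two Bayes risks sum to at least $(1-n^2/N)c_1c_2\delta-o(1)$. Letting $N\to\infty$ gives $R_n(\delta,\epsilon)\ge c_1c_2\delta/2$. ∎

**Proof of Theorem 4.1:** Write $\mathbb P_n$ for the sample mean. Under Assumption 4 the observations are independent, and their laws average to $Q$ within each fold. Given the other folds, the fold mean of a function $\psi$ thus has expectation $\mathbb E\psi$ and variance at most $K\,\mathbb E\psi^2/n$.

*Step 1: the true weights.* Consider cell $11$; the other cells are symmetric. On this cell $w=\sqrt{p_{00}/p_{11}}$, so $\mathbb E(1_{11}w)=A$ and $\mathbb E(1_{11}w^2)=\mathbb Ep_{00}$. By (ii), for every $c>0$,
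$$\mathbb E\bigl(1_{11}w^2\,1\{w>c\sqrt n\}\bigr)\le Q\bigl(e^{|f(X)|}>c\sqrt n\bigr)\to0. \tag{A.9}$$
This is the Lindeberg condition. By truncation at $c\sqrt n$, it also gives $\mathbb P_n(1_{11}w^2)-\mathbb Ep_{00}\to_p0$.

*Step 2: the fitted weights.* Fix a fold, and put $R=1_{11}(\hat w-w)$. Direct calculation shows that $\mathbb E(R^2/\hat w)$ equals the first term of (7), so it is at most $\mathcal E$. Write $R=R_1+R_2$, where $R_1=R\,1\{\hat w>2w\}$.

Where $\hat w>2w$, we have $|R|\le2R^2/\hat w$. Hence $\mathbb E|R_1|\le2\mathcal E=o_p(n^{-1/2})$.

Where $\hat w\le2w$, we have $|R|\le1_{11}w$. Splitting according to whether $w\le\sqrt n$ gives
$$\mathbb ER_2^2\le2\sqrt n\,\mathcal E+\mathbb E\bigl(1_{11}w^2\,1\{w>\sqrt n\}\bigr)=o_p(1).$$

Apply Markov's inequality to $R_1$ and Chebyshev's inequality to $R_2$, conditionally on the other folds. Summing over folds gives
$$M_{11}/n=\mathbb P_n(1_{11}w)+\beta_{11}+o_p(n^{-1/2}),$$
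where $\beta_{11}$ is the average of $\mathbb ER$ over the folds. The same bounds give
$$\mathbb P_nR^2\le n(\mathbb P_n|R_1|)^2+\mathbb P_nR_2^2=o_p(1). \tag{A.10}$$

*Step 3: linearization.* By the Cauchy–Schwarz inequality,
$$(\mathbb ER)^2\le\mathbb E(R^2/\hat w)\,\mathbb E(1_{11}\hat w)\le\mathcal E(2A+\mathcal E).$$
So $\beta_{11}=o_p(n^{-1/4})$, and the same holds for $\beta_{00}$. Their sum is the fold average of the first term of (7), which is $o_p(n^{-1/2})$. By (i), expanding the logarithms gives
$$\log\frac{M_{11}M_{00}}{n^2}=2\log A+\frac{\mathbb P_n(w1\{Y=T\})}A-2+o_p(n^{-1/2}).$$
Subtracting the corresponding expansion for cells $10$ and $01$ yields $\hat\theta_*-\theta_*=\mathbb P_nF_*+o_p(n^{-1/2})$.

*Step 4: conclusion.* We have $\mathbb E(1_jF_*)=\sigma_j$, so $\mathbb E(F_*\mid Y)=\mathbb E(F_*\mid T)=0$. Each summand therefore has mean zero under all three designs, and the variances sum to $nV_*$. By (6) and (i), $V_*$ is bounded above and away from zero. Normality follows from (A.9). Step 1 and (A.10) give $S_{11}/n-\mathbb Ep_{00}\to_p0$, and likewise for the other cells. Hence $n\,\widehat{\mathrm{se}}^{\,2}/V_*\to_p1$.

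Finally, consider the paths in the proof of Theorem 3.1(a). Dominated convergence gives $dA/d\tau=\mathbb E(w1\{Y=T\}\zeta)/2$ at $\tau=0$ without uniform overlap, and similarly for $B$. So $F_*$ remains the efficient influence function. ∎

**Proof of Theorem 4.2:** Divide the numerator and denominator in $\hat\theta_{11}$ by $n$. By (A.8), the denominator has conditional bias at most $\delta_a\delta_b$ on each fold. All summands are bounded, and the two target means are bounded away from zero. This proves consistency when either error vanishes.

If both errors vanish, the fitted summand differs from $1_{10}b+1_{01}a-1_{00}ab$ by $o_p(1)$ in $L_2(Q)$. Conditional Chebyshev and the product rate then allow us to replace $(\hat a,\hat b)$ by $(a,b)$ at a cost of $o_p(n^{-1/2})$. Expanding the logarithm gives the influence function (5). It is bounded and has variance at least one. By Theorem 3.1(b), it has mean zero for each observation under all three designs, so the central limit theorem applies. ∎

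**Proof of Theorem 5.1:** The tables satisfying (8) are those with $p_{11}=p_{00}$ and $p_{10}=p_{01}$; call them balanced. On balanced populations, both the crude log odds ratio and $\theta_*$ equal $2\log(\mathbb Ep_{11}/\mathbb Ep_{10})$. The recoding leaves $A$ and $B$ unchanged. Thus $\theta_*$ has both properties.

Conversely, let $\Theta$ have both properties. The recoding sends the exponents $(r,s)$ to $(1-r,1-s)$, so $r=s=1/2$. Apply Lemma A.1(ii) on the cone of balanced populations. It shows that, on balanced tables, $\phi_\theta$ is a positive multiple of
$$\sqrt{p_{11}p_{00}}-e^{\theta/2}\sqrt{p_{10}p_{01}}.$$
Selection multiplies these two functions by the same factor, because both have exponents $(1/2,1/2)$. Every table arises by selection from the balanced table with the same odds ratio. The two functions are therefore proportional everywhere, and $\Theta=\theta_*$. ∎
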